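\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent Proof.\ }{\hfill$\Box$\par\medskip}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bc}{\boldsymbol{c}}

\title{Elongation of Curvature-Bounded Path:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with the lengths that a planar curvature-bounded path between two distinct oriented points can have. By a theorem of Chen, Wang, and Lu, these lengths fill a half-line from which at most one explicit open interval is removed. The original proof draws on the description of the reachability set, on a theorem about intercepting moving targets, and on the classification of homotopy classes of curvature-bounded paths. Here the whole theorem is proved by elementary calculus, and the only result quoted is Dubins' description of shortest paths. Paths of the attainable lengths are obtained by translating a straight segment sideways and by inserting two opposite segments. The other lengths are excluded with the help of one integral inequality for the heading angle. Three examples illustrate the formulas.
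\end{abstract}

\noindent\textbf{Keywords:} Dubins vehicle $\cdot$ Curvature-bounded path $\cdot$ Path elongation $\cdot$ Total turning

\section{Introduction}

A Dubins vehicle travels forward in the plane at constant speed and cannot turn more tightly than a given radius. Its trajectories are the curvature-bounded paths. L.~E.~Dubins \cite{Dubins57} showed that a shortest such path between two oriented points has at most three pieces, each a circular arc or a segment; proofs by optimal control can be found in \cite{BCL,Kaya}. When several vehicles must arrive together, one needs paths of a prescribed length, and it becomes necessary to know which lengths occur.

For a free final direction, elongation strategies were given by Meyer, Isaiah, and Shima \cite{MIS}, and Ding, Xin, and Chen \cite{DXC} found that an interval of lengths may be unattainable. For a fixed final direction, such an interval was observed by Yao \emph{et al.} \cite{Yao}. It reflects the fact that some paths cannot be deformed into long ones. This phenomenon goes back to Dubins \cite{Dubins61} and was analyzed by Ayala and Rubinstein \cite{AR} and by Saldanha and Z\"uhlke \cite{SZ}.

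The exact set of lengths was determined by Chen, Wang, and Lu \cite[Theorem 1]{CWL}. A journal version appeared as \cite{CWS}; all statement numbers and comparisons below refer to the preprint \cite{CWL}. The difficult part is to show that no length lies in a certain interval $(\ell_1,\ell_2)$. In \cite{CWL}, lengths just above $\ell_1$ are excluded through the boundary of the reachability set \cite{PPF,PF}, lengths just below $\ell_2$ through the interception theorem of Buzikov and Galyaev \cite{BG}, and the rest through the homotopy classification \cite{AR}. Length comparisons from \cite{Yao} are used as well. Rao and Tripathy \cite{RT} later realized the attainable lengths by three arcs of variable radii, quoting the theorem for the description of those lengths. We know of no independent proof.

The proof given here needs none of these results. It works with one family of paths, of pattern RLSLR, whose endpoint condition is a single complex equation. Moving the segment of such a path sideways produces the required elongations (cf.\ Lemma \ref{LE:slide}). For the lower bounds, we extend the heading angle of an arbitrary path to a closed loop on the real line, and use that a loop crosses its range twice (cf.\ Lemma \ref{LE:key}). This gives a chord inequality, which excludes the whole interval at once for paths with the same total turning as the shortest one. It also reduces all other paths to the family RLSLR (cf.\ Lemma \ref{LE:shorten}).

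Several ingredients have earlier sources. Sorting paths by their total turning and by the range of their heading is the method of \cite{SZ}. Lemma \ref{LE:parallel} is known \cite{Ayala17}, and is called grafting in \cite{SZ}. Lemma \ref{LE:slide} is a variant of pushing a path with a disk \cite{AR,CWL}. Lemma \ref{LE:unique} plays the role of \cite[Lemma 4]{CWL}. Projecting on the middle heading is the classical device behind chord estimates of Schur--Schwarz type (see \cite{Dubins61} for Schwarz's theorem). The paths giving equality in our chord inequality include the three-arc paths on the boundary of the reachability set \cite{PF}. Lemma \ref{LE:shorten} is a form of Ayala's theorem on shortest paths in homotopy classes \cite{Ayala15}. All these lemmas are proved below; our contribution is the short route to them and from them to the theorem.

Section \ref{SE:Pre} fixes the notation. Section \ref{SE:Main} contains the proof and ends with the theorem. Examples are given in Section \ref{SE:Ex}, and Section \ref{SE:Con} concludes.

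\section{Definitions and Notations}\label{SE:Pre}

We identify $\mathbb{R}^2$ with $\mathbb{C}$ and write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product. The unit of length is the minimum turn radius, so that the curvature bound $\kappa$ equals $1$. For general $\kappa$, all lengths below, including the constants $4$ and $2\pi$, are to be divided by $\kappa$. Two oriented points $X=(\boldsymbol{x},\boldsymbol{v})\neq Y=(\boldsymbol{y},\boldsymbol{w})$, with $|\boldsymbol{v}|=|\boldsymbol{w}|=1$, are fixed throughout.

\begin{definition}
The set $\Gamma(X,Y)$ of curvature-bounded paths consists of the $C^1$, piecewise $C^2$, unit-speed curves $\gamma:[0,s]\to\mathbb{C}$ with $(\gamma(0),\gamma'(0))=X$, $(\gamma(s),\gamma'(s))=Y$, and $|\gamma''|\le 1$ wherever $\gamma''$ exists. We write $\ell(\gamma)=s$.
\end{definition}

\begin{definition}
A heading of $\gamma$ is a continuous function $\theta:[0,s]\to\mathbb{R}$ with $\gamma'=e^{i\theta}$. With $\theta_0=\theta(0)$ and $\theta_1=\theta(s)$, the total turning of $\gamma$ is $\tau=\theta_1-\theta_0$. The path has parallel tangents if two of its unit tangents are opposite, that is, if the range of $\theta$ has length at least $\pi$.
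\end{definition}

A heading is $1$-Lipschitz, so $\ell(\gamma)\ge|\tau|$. The total turnings of any two paths in $\Gamma(X,Y)$ differ by a multiple of $2\pi$. Let $\Lambda$ be the set of lengths of paths in $\Gamma(X,Y)$, and $\Lambda_\tau$ the set of lengths of those with total turning $\tau$.

We write $\mathrm{R}_\eta$ and $\mathrm{L}_\eta$ for right- and left-turning unit arcs of length $\eta$, $\mathrm{C}_\eta$ for either of them, and $\mathrm{S}_d$ for a segment of length $d\ge0$. In a CSC- or CCC-path the arcs have lengths in $[0,2\pi)$. In particular, a path made of one or two arcs is a CSC-path with $d=0$. The following is the one result used without proof.

\begin{remark}[Dubins \cite{Dubins57}; see also {\cite[Theorem 1]{Kaya}}]\label{RE:Dubins}
The set $\Gamma(X,Y)$ contains a shortest path. Every shortest path is either a $\mathrm{CSC}$-path or a $\mathrm{CCC}$-path whose middle arc is longer than $\pi$.
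\end{remark}

We fix any shortest path $\gamma_m$, and denote its length by $\ell_m$ and its total turning by $\varphi$.

The right and left turning circles at $X$ have centers $\bc_X^r=\boldsymbol{x}-i\boldsymbol{v}$ and $\bc_X^l=\boldsymbol{x}+i\boldsymbol{v}$, and likewise at $Y$. Set
\[
\Delta=\bc_Y^r-\bc_X^r,\qquad D_r=|\Delta|,\qquad D_l=|\bc_Y^l-\bc_X^l|.
\]
A reflection of the plane exchanges R with L and $D_r$ with $D_l$, and changes the sign of every total turning. Suppose that $e^{i\theta_0}=\boldsymbol{v}$ and $e^{i\theta_1}=\boldsymbol{w}$. Since $\int_{\theta_0}^{\theta_1}e^{iu}du=-i(\boldsymbol{w}-\boldsymbol{v})$, a path that starts at $X$, with heading running from $\theta_0$ to $\theta_1$, ends at $Y$ if and only if
\begin{equation}\label{EQ:Delta}
\Delta=\int_0^s e^{i\theta(t)}\,dt+\int_{\theta_0}^{\theta_1}e^{iu}\,du .
\end{equation}

Given such $\theta_0,\theta_1$ and real numbers with
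\begin{equation}\label{EQ:order}
a\le\min\{\theta_0,\psi\},\qquad b\ge\max\{\theta_1,\psi\},\qquad d\ge0,
\end{equation}
consider the following path starting at $X$:
\[
P(a,\psi,b,d)=\mathrm{R}_{\theta_0-a}\,\mathrm{L}_{\psi-a}\,\mathrm{S}_d\,\mathrm{L}_{b-\psi}\,\mathrm{R}_{b-\theta_1}.
\]
Its heading falls to $a$, rises to $b$ with a pause at $\psi$, and falls to $\theta_1$. By (\ref{EQ:Delta}), it belongs to $\Gamma(X,Y)$ if and only if
\begin{equation}\label{EQ:close}
z(a,b)=d\,e^{i\psi},\qquad\text{where}\quad z(a,b):=\Delta-2\int_a^b e^{iu}\,du .
\end{equation}
We shall often use the two identities
\begin{equation}\label{EQ:length}
\ell(P)=2(b-a)+d-\tau,\qquad z(m-k,m+k)=\Delta-4\sin k\;e^{im}.
\end{equation}

Every CSC-path is of this form, with $a=\min\{\theta_0,\psi\}$ and $b=\max\{\theta_1,\psi\}$. Every RLR-path is of this form with $d=0$, and then (\ref{EQ:close}) reads $\Delta=4\sin k\,e^{im}$, where $2k$ is the middle arc. Hence for $0<D_r<4$ there are exactly two RLR-paths. Their middle arcs are both centered at the heading $\arg\Delta$ (mod $2\pi$) and have lengths $2\alpha$ and $2\pi-2\alpha$, where
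\[
\alpha:=\arcsin(D_r/4)<\pi/2 .
\]
If $D_r=0$, we keep this description with $\alpha=0$. One RLR-path is then the single arc from $X$ to $Y$, which also serves as the RSR-path, and the other has in addition a full circle as its middle arc. The mirror statements and conventions apply to LRL- and LSL-paths.

\section{Elongation of Curvature-Bounded Path}\label{SE:Main}

We determine $\Lambda$ separately for the two patterns that $\gamma_m$ can have.

\subsection{Elongation of CCC-Path}

\begin{lemma}[cf.\ \cite{Ayala17,SZ}]\label{LE:parallel}
If $\gamma\in\Gamma(X,Y)$ has parallel tangents and total turning $\tau$, then $[\ell(\gamma),+\infty)\subset\Lambda_\tau$.
\end{lemma}
\begin{proof}
At each of two points with opposite tangents, insert a tangent segment of length $\lambda\ge0$. The two displacements cancel, the total turning is unchanged, and the length grows by $2\lambda$.
\end{proof}

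\begin{proposition}\label{PR:CCC}
If $\gamma_m$ is not a $\mathrm{CSC}$-path, then $\Lambda=[\ell_m,+\infty)$.
\end{proposition}
\begin{proof}
By Remark \ref{RE:Dubins}, $\gamma_m$ contains an arc longer than $\pi$, so Lemma \ref{LE:parallel} applies.
\end{proof}

\subsection{Elongation of CSC-Path}

Following \cite{CWL}, we write $(X,Y)\in\cO$ if $\gamma_m$ can be written as $\mathrm{C}_\eta\mathrm{S}_d\mathrm{C}_\xi$ so that at least one of the inequalities
\[
\eta\ge\pi,\qquad \xi\ge\pi,\qquad d\ge4,\qquad D_r\ge4,\qquad D_l\ge4
\]
holds. We write $(X,Y)\in\nabla\cO$ if $\gamma_m$ is a CSC-path and $(X,Y)\notin\cO$.

Suppose that $\gamma_m=\mathrm{C}_\eta\mathrm{S}_d\mathrm{C}_\xi$ with $\eta,\xi<\pi$. Rotate the plane so that the heading on $\mathrm{S}_d$ is $0$. Then $\gamma_m=P(a_0,0,b_0,d)$ with $-\pi<a_0\le0\le b_0<\pi$, and (\ref{EQ:close}) gives
\begin{equation}\label{EQ:dD}
D_r\ge\operatorname{Re}\Delta=d+2(\sin b_0-\sin a_0)\ge d .
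\end{equation}
To move the segment sideways, set
\begin{equation}\label{EQ:slide}
a_\lambda=-\arccos(\cos a_0-\lambda),\qquad b_\lambda=\arccos(\cos b_0-\lambda),\qquad d_\lambda=z(a_\lambda,b_\lambda)
\end{equation}
for all $\lambda$ for which both arccosines are defined. As $\lambda$ increases, $a_\lambda$ strictly decreases and $b_\lambda$ strictly increases. The imaginary part of $\int_{a_\lambda}^{b_\lambda}e^{iu}du$ is $\cos a_\lambda-\cos b_\lambda$, which is constant. Since $d_0=d$, it follows that $d_\lambda$ is real. Moreover,
\begin{equation}\label{EQ:four}
b_\lambda-a_\lambda=\pi\ \text{ and }\ d_\lambda\ge0\quad\Longrightarrow\quad D_r\ge4 .
\end{equation}
Indeed, the midpoint $m$ of $[a_\lambda,b_\lambda]$ then satisfies $|m|\le\pi/2$, so $\langle\Delta,e^{im}\rangle=4+d_\lambda\cos m\ge4$.

\begin{lemma}\label{LE:slide}
Let $\gamma_m$ be a $\mathrm{CSC}$-path without parallel tangents.
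\begin{description}
\item[(1)] If $D_r\ge4$, then $[\ell_m,+\infty)\subset\Lambda_\varphi$.
\item[(2)] If $D_r<4$, then the $\mathrm{RLR}$-path with middle arc $2\alpha$ has total turning $\varphi$ and length $4\alpha-\varphi$, and $[\ell_m,4\alpha-\varphi]\subset\Lambda_\varphi$.
\end{description}
\end{lemma}
\begin{proof}
We have $b_0-a_0<\pi$, whereas $b_\lambda-a_\lambda\ge\pi$ when $a_\lambda$ reaches $-\pi$ or $b_\lambda$ reaches $\pi$. Increase $\lambda$ from $0$, and stop as soon as $b_\lambda-a_\lambda=\pi$ or $d_\lambda=0$. Up to that moment the paths $P(a_\lambda,0,b_\lambda,d_\lambda)$ lie in $\Gamma(X,Y)$ and have total turning $\varphi$, and their lengths vary continuously from $\ell_m$.

If we stop with $b_\lambda-a_\lambda=\pi$, then $D_r\ge4$ by (\ref{EQ:four}), and Lemma \ref{LE:parallel} applies to the last path. Otherwise the last path is an RLR-path with middle arc $2k<\pi$. Then $D_r=4\sin k<4$, so $k=\alpha$, and the length is $4\alpha-\varphi$ by (\ref{EQ:length}).
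\end{proof}

\begin{proposition}\label{PR:O}
If $(X,Y)\in\cO$, then $\Lambda=[\ell_m,+\infty)$.
\end{proposition}
\begin{proof}
If $\gamma_m$ has parallel tangents, use Lemma \ref{LE:parallel}. If not, then $\eta,\xi<\pi$, and in view of (\ref{EQ:dD}) we have $D_r\ge4$ or $D_l\ge4$. Apply Lemma \ref{LE:slide}(1) or its mirror image.
\end{proof}

Now let $(X,Y)\in\nabla\cO$, so that $D_r,D_l<4$. Let $\ell^s_{\mathrm{RLR}}\le\ell^l_{\mathrm{RLR}}$ be the lengths of the two RLR-paths, and $\ell^s_{\mathrm{LRL}}\le\ell^l_{\mathrm{LRL}}$ those of the two LRL-paths. Let $\ell_{\mathrm{RSR}},\ell_{\mathrm{RSL}},\ell_{\mathrm{LSR}},\ell_{\mathrm{LSL}}$ be the lengths of the CSC-paths, with the value $+\infty$ for a path that does not exist. As in \cite{CWL}, set
\begin{equation}\label{EQ:l12}
\begin{split}
\ell_1&=\max\{\ell^s_{\mathrm{RLR}},\ell^s_{\mathrm{LRL}}\},\\
\ell_2&=\min\Big(\{\ell_m+2\pi,\ \ell^l_{\mathrm{RLR}},\ \ell^l_{\mathrm{LRL}}\}\cup\big(\{\ell_{\mathrm{RSR}},\ell_{\mathrm{RSL}},\ell_{\mathrm{LSR}},\ell_{\mathrm{LSL}}\}\setminus\{\ell_m\}\big)\Big).
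\end{split}
\end{equation}
Both numbers are at least $\ell_m$ and are invariant under reflection. The definition of $\nabla\cO$ allows $\gamma_m$ to have parallel tangents. We first check that the interval $(\ell_1,\ell_2)$ is empty in that case.

\begin{proposition}\label{PR:empty}
If $(X,Y)\in\nabla\cO$ and $\gamma_m$ has parallel tangents, then $\Lambda=[\ell_m,+\infty)$ and $\ell_2\le\ell_1$.
\end{proposition}
\begin{proof}
The first claim follows from Lemma \ref{LE:parallel}. Both arcs of $\gamma_m$ are shorter than $\pi$, so they must turn the same way. After a reflection, $\gamma_m=\mathrm{L}_\eta\mathrm{S}_d\mathrm{L}_\xi$ with $\varphi=\eta+\xi\in[\pi,2\pi)$. Here $d>0$, since otherwise $\gamma_m=\mathrm{L}_\varphi\mathrm{S}_0\mathrm{L}_0$ and $(X,Y)\in\cO$.

In (\ref{EQ:slide}) we now have $[a_0,b_0]=[\theta_0,\theta_1]=[-\eta,\xi]$. Let $\lambda$ decrease from $0$. Since $\eta,\xi<\pi$, the difference $b_\lambda-a_\lambda$ takes the value $\pi$ before either endpoint reaches $0$, and there $d_\lambda<0$ by (\ref{EQ:four}). Thus $d_\lambda=0$ for some $\lambda<0$ with $b_\lambda-a_\lambda>\pi$. If $m$ is the midpoint of this interval, then $\Delta=D_re^{im}$ and
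\[
\theta_0<m-(\pi-\alpha)<m+(\pi-\alpha)<\theta_1 .
\]
For $k\in\{\alpha,\pi-\alpha\}$, the RLR-path with middle arc $2k$ therefore has outer arcs $2\pi-(m-k-\theta_0)$ and $2\pi-(\theta_1-m-k)$, and length $4\pi-\varphi+4k$. The RSR-path has arcs $2\pi-(m-\theta_0)$ and $2\pi-(\theta_1-m)$, and a segment of length $D_r=4\sin\alpha$. Using (\ref{EQ:dD}), we get
\[
\ell_m=\varphi+d\ <\ \ell_{\mathrm{RSR}}=4\pi-\varphi+D_r\ \le\ 4\pi-\varphi+4\alpha=\ell^s_{\mathrm{RLR}} .
\]
Hence $\ell_2\le\ell_{\mathrm{RSR}}\le\ell_1$.
\end{proof}

The remaining case needs three lemmas, all valid for any $X\ne Y$. The first will show that the CSC-paths entering $\ell_2$ can be elongated.

\begin{lemma}\label{LE:unique}
Two $\mathrm{CSC}$-paths in $\Gamma(X,Y)$ that have no parallel tangents and have the same total turning $\tau\ge0$ are of equal length.
\end{lemma}
\begin{proof}
Write them as $P(a,\psi,b,d)$ and $P(a',\psi',b',d')$ with the same $\theta_0\le\theta_1$, where $a=\min\{\theta_0,\psi\}$, $b=\max\{\theta_1,\psi\}$, and likewise for $a',b'$. Suppose that $b'>b$. Then $\psi'=b'$ and $a'=\theta_0$, so (\ref{EQ:close}) gives
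\[
2\int_a^{\theta_0}e^{iu}du+d\,e^{i\psi}=2\int_b^{b'}e^{iu}du+d'e^{ib'} .
\]
The angles on the left lie in $(b-\pi,b]$, and those on the right in $[b,b+\pi)$. After multiplication by $e^{-ib}$, the left side has nonpositive imaginary part and the right side has positive imaginary part, a contradiction. By symmetry, $b=b'$. The same argument at the lower endpoint gives $a=a'$. Then $d=d'$ by (\ref{EQ:close}), and (\ref{EQ:length}) applies.
\end{proof}

The next lemma is the key step.

\begin{lemma}\label{LE:key}
Let $\gamma\in\Gamma(X,Y)$ have length $s$, total turning $\tau\ge0$, and a heading with range $[m-h,m+h]$. Put $T=(s+\tau)/4$ and $z_k=\Delta-4\sin k\,e^{im}$. Then
\begin{align}
|z_h|&\le4(T-h),\label{EQ:key1}\\
\langle z_k,e^{im}\rangle&\ge4(T-k)\cos k\qquad\text{whenever } h\le k\le\min\{T,\pi\}.\label{EQ:key2}
\end{align}
In particular,
\begin{equation}\label{EQ:chord}
D_r\ge4\sin\frac{s+\tau}{4}\qquad\text{if } s+\tau\le4\pi .
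\end{equation}
\end{lemma}
\begin{proof}
Extend the heading to $[0,4T]$ by $\theta(s+t)=\theta_1-t$ for $0\le t\le\tau$. The extension is $1$-Lipschitz, has the same range, and returns to its initial value. By (\ref{EQ:Delta}), $\Delta=\int_0^{4T}e^{i\theta}dt$. This loop splits into a part running from $m-h$ to $m+h$ and a part running back. If $f$ is continuous and nonnegative on the range, then on each part $\int f(\theta)\,dt\ge|\int f(\theta)\theta'\,dt|=\int_{m-h}^{m+h}f$. Therefore
\begin{equation}\label{EQ:twice}
\int_0^{4T}f(\theta(t))\,dt\ \ge\ 2\int_{m-h}^{m+h}f(u)\,du .
\end{equation}

Taking $f(u)=1-\cos(u-\psi)$ gives $\langle z_h,e^{i\psi}\rangle\le4(T-h)$ for every $\psi$. This is (\ref{EQ:key1}), and it shows that $h\le T$. If $h\le\pi$, taking $f(u)=\cos(u-m)-\cos h$ gives (\ref{EQ:key2}) for $k=h$. The left side of (\ref{EQ:key2}) minus its right side has $k$-derivative $4(T-k)\sin k\ge0$, so (\ref{EQ:key2}) holds on the whole stated range. The choice $k=T$ yields (\ref{EQ:chord}).
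\end{proof}

\begin{lemma}\label{LE:shorten}
For every $\gamma\in\Gamma(X,Y)$ there is a path $\gamma^*\in\Gamma(X,Y)$, with the same total turning and with $\ell(\gamma^*)\le\ell(\gamma)$, which is a $\mathrm{CSC}$-path, is a $\mathrm{CCC}$-path, or contains a full unit circle as a subpath.
\end{lemma}
\begin{proof}
After a reflection, $\tau\ge0$. We use the notation of Lemma \ref{LE:key}.

We first find a path $P$ that is no longer than $\gamma$. It is enough to find $k\ge h$ and $\psi$ with
\begin{equation}\label{EQ:want}
z_k=|z_k|e^{i\psi},\qquad |\psi-m|\le k,\qquad |z_k|\le4(T-k),
\end{equation}
because $P(m-k,\psi,m+k,|z_k|)$ then lies in $\Gamma(X,Y)$ and has length $4k+|z_k|-\tau\le s$. The first two conditions can always be met if $k\ge\pi$. For $k\le\pi$ they can be met exactly when
\[
Q(k):=\langle z_k,e^{im}\rangle-|z_k|\cos k\ge0 .
\]
By (\ref{EQ:key1}), we may thus take $k=h$ unless $h<\pi$ and $Q(h)<0$. In that case (\ref{EQ:key2}) gives $4(T-h)\cos h<|z_h|\cos h$, so $\cos h<0$ by (\ref{EQ:key1}). The cosine is then negative on $[h,\pi]$. Clearly $Q(\pi)\ge0$, and if $T<\pi$ then $Q(T)\ge0$ by (\ref{EQ:key2}). Hence $Q(k)=0$ for some $k\in(h,\min\{T,\pi\}]$. For this $k$, (\ref{EQ:key2}) reads $|z_k|\cos k\ge4(T-k)\cos k$, and (\ref{EQ:want}) follows.

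Keep $\theta_0,\theta_1$ fixed. The parameters $(a,\psi,b,d)$ that satisfy (\ref{EQ:order}), (\ref{EQ:close}), and $\ell(P)\le s$ form a nonempty compact set. Let $\gamma^*=P(a,\psi,b,d)$ have the least length on this set, and assume that it contains no full circle. If $d=0$, it is an RLR-path. Let $d>0$, and suppose that $a<\min\{\theta_0,\psi\}$. Put $K=0$ if $\psi<b$, and $K=3/d$ if $\psi=b$. In both cases,
\[
z(a+\varepsilon,b+K\varepsilon)=e^{i\psi}\big(d-2K\varepsilon+2\varepsilon e^{-i(\psi-a)}\big)+O(\varepsilon^2).
\]
For small $\varepsilon>0$ this equals $\tilde d\,e^{i\tilde\psi}$, where
\[
\tilde d=d-2K\varepsilon+2\varepsilon\cos(\psi-a)+O(\varepsilon^2),\qquad |\tilde\psi-\psi|\le2\varepsilon/d+O(\varepsilon^2).
\]
So $(a+\varepsilon,\tilde\psi,b+K\varepsilon,\tilde d)$ satisfies (\ref{EQ:order}) and (\ref{EQ:close}). By (\ref{EQ:length}), the length has changed by $-2\varepsilon(1-\cos(\psi-a))+O(\varepsilon^2)$. This is negative because $0<\psi-a<2\pi$, contradicting minimality. Hence $a=\min\{\theta_0,\psi\}$. The symmetric variation $(a-K\varepsilon,b-\varepsilon)$, with $K=0$ if $\psi>a$ and $K=3/d$ if $\psi=a$, gives $b=\max\{\theta_1,\psi\}$. Thus $\gamma^*$ is a CSC-path.
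\end{proof}

\begin{proposition}\label{PR:gap}
If $(X,Y)\in\nabla\cO$ and $\gamma_m$ has no parallel tangents, then $\ell_1<\ell_2$ and $\Lambda=[\ell_m,\ell_1]\cup[\ell_2,+\infty)$. If moreover $\varphi\ge0$, then $\ell_1=4\alpha-\varphi$ and $\ell^l_{\mathrm{RLR}}=4\pi-4\alpha-\varphi$.
\end{proposition}
\begin{proof}
After a reflection, $0\le\varphi<\pi$. Put $p=4\alpha-\varphi$ and $q=4\pi-4\alpha-\varphi$, so that $p<q$. Paths in $\Gamma(X,Y)$ have the following properties.
\begin{description}
\item[(A)] No path with total turning $\varphi$ has its length in $(p,q)$. Otherwise (\ref{EQ:chord}) would give $D_r>4\sin\alpha$.
\item[(B)] A path with total turning $\tau\ne\varphi$ has parallel tangents and is longer than $p$. This is because $|\tau|\ge2\pi-\varphi>\max\{\pi,p\}$.
\item[(C)] Every path with parallel tangents is longer than $p$. For $\tau\neq\varphi$ this is (B), and for $\tau=\varphi$ it follows from (A) and Lemma \ref{LE:parallel}.
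\end{description}

We first identify $\ell_1$. By Lemma \ref{LE:slide}(2), the RLR-path with minor middle arc has length $p$, and $[\ell_m,p]\subset\Lambda_\varphi$. By the mirror image of that lemma, $\Lambda_\varphi$ contains all lengths between $\ell_m$ and that of the LRL-path with minor middle arc. By (A), the latter length is at most $p$. The two CCC-paths with major middle arcs are longer than $p$ by (C), so their lengths are $\ell^l_{\mathrm{RLR}}$ and $\ell^l_{\mathrm{LRL}}$. Thus $\ell_1=p$ and $[\ell_m,\ell_1]\subset\Lambda$.

Write the shorter RLR-path as $P(m-\alpha,m,m+\alpha,0)$; here $\alpha>0$ since $p\ge\ell_m>0$. Replacing $\alpha$ by $\pi-\alpha$ preserves (\ref{EQ:order}) and (\ref{EQ:close}), and gives three arcs of lengths at most $2\pi-2\alpha$. This is the other RLR-path, so $\ell^l_{\mathrm{RLR}}=q$ by (\ref{EQ:length}).

Next, every finite entry in the definition of $\ell_2$ is the length of a path with parallel tangents. This is clear for the two longer CCC-paths, and for $\gamma_m$ with a full circle added. A CSC-path without parallel tangents has total turning $\varphi$ by (B), and hence has length $\ell_m$ by Lemma \ref{LE:unique}, so it contributes no entry. Therefore $[\ell_2,+\infty)\subset\Lambda$ by Lemma \ref{LE:parallel}, and $\ell_2>\ell_1$ by (C).

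Finally, let $\gamma\in\Gamma(X,Y)$ be longer than $\ell_1$. If its total turning is $\varphi$, then $\ell(\gamma)\ge q\ge\ell_2$ by (A). Otherwise take $\gamma^*$ from Lemma \ref{LE:shorten}. By (B), $\ell(\gamma^*)>\ell_1\ge\ell_m$. So if $\gamma^*$ is a CSC- or CCC-path, its length is an entry in the definition of $\ell_2$. If it contains a full circle, deleting the circle shows that $\ell(\gamma^*)\ge\ell_m+2\pi$. In each case $\ell(\gamma)\ge\ell(\gamma^*)\ge\ell_2$.
\end{proof}

The four propositions together give the theorem.

\begin{theorem}[Chen, Wang, and Lu {\cite[Theorem 1]{CWL}}]\label{TH:main}
Let $X\ne Y$ be oriented points in the plane, and let the curvature bound be normalized to $1$.
\begin{description}
\item[(1)] If $(X,Y)\notin\cO\cup\nabla\cO$, every $s\ge\ell_m$ is the length of a path in $\Gamma(X,Y)$.
\item[(2)] If $(X,Y)\in\cO$, every $s\ge\ell_m$ is the length of a path in $\Gamma(X,Y)$.
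\item[(3)] If $(X,Y)\in\nabla\cO$, every $s\in[\ell_m,\ell_1]\cup[\ell_2,+\infty)$ is the length of a path in $\Gamma(X,Y)$, and no path in $\Gamma(X,Y)$ has its length in $(\ell_1,\ell_2)$.
\end{description}
\end{theorem}
\begin{proof}
Statements (1) and (2) are Propositions \ref{PR:CCC} and \ref{PR:O}. Statement (3) follows from Proposition \ref{PR:empty} if $\gamma_m$ has parallel tangents, and from Proposition \ref{PR:gap} if it does not.
\end{proof}

\section{Numerical Examples}\label{SE:Ex}

The following examples are illustrations and are not used in the proof.

\medskip\noindent\textbf{Example 1.} Let $\gamma_m$ be a segment of length $2$. Then $\varphi=0$, $D_r=D_l=2$, and $\alpha=\pi/6$. All four CSC-paths coincide with the segment, and both longer CCC-paths have length $10\pi/3>2+2\pi$. Hence
\[
\Lambda=[2,2\pi/3]\cup[2+2\pi,+\infty).
\]

\noindent\textbf{Example 2.} Two vehicles in the formation problems of \cite[Section 4]{CWL} have a nonempty gap. We reflect their data so that $\varphi\ge0$. Vehicle 2 of case B has $\varphi=0.2919$ and $D_r\approx2.7366$, which gives $4\alpha-\varphi\approx2.722$. Vehicle 4 of case C has $\varphi=0.5136$ and $D_r\approx3.4657$, which gives $4\alpha-\varphi\approx3.678$ and $4\pi-4\alpha-\varphi\approx7.861$. These numbers agree with the two values of $\ell_1$, and with the second value of $\ell_2$, reported in \cite[Table 4]{CWL}.

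\medskip\noindent\textbf{Example 3.} The case treated in Proposition \ref{PR:empty} does occur. Let $X$ and $Y$ be the ends of the path $\mathrm{L}_{2\pi/3}\mathrm{S}_{1/2}\mathrm{L}_{2\pi/3}$, so that $D_l=\frac12$ and $D_r=\frac12+2\sqrt3<4$. Along any path, the centers $\gamma\pm i\gamma'$ move with speeds $1\mp\theta'$. Hence $s\ge D_l+\tau$ and $s\ge D_r-\tau$. Every path in $\Gamma(X,Y)$ has $\tau\ge4\pi/3$ or $\tau\le-2\pi/3$, so the given path is shortest and $(X,Y)\in\nabla\cO$. By the proof of Proposition \ref{PR:empty},
\[
\ell_1\ \ge\ \tfrac{8\pi}{3}+\tfrac12+2\sqrt3\ >\ \tfrac{10\pi}{3}+\tfrac12=\ell_m+2\pi\ \ge\ \ell_2 .
\]
Thus the inequality $\ell_1<\ell_2$, stated for all of $\nabla\cO$ in \cite[Lemma 3]{CWL}, requires the additional hypothesis that $\gamma_m$ has no parallel tangents. Theorem \ref{TH:main} itself is not affected.

\section{Conclusions}\label{SE:Con}

The theorem of \cite{CWL} on the lengths of planar curvature-bounded paths between two distinct oriented points was derived from Dubins' theorem by elementary calculus. The attainable lengths come from two explicit deformations. The unattainable ones are ruled out by inequality (\ref{EQ:twice}), used with two test functions, and by one first-order variation within the family RLSLR. The proof also shows that a gap is present exactly when $(X,Y)\in\nabla\cO$ and the shortest path has no parallel tangents. In that case, with unit turn radius and the plane reflected so that $\varphi\ge0$, the gap begins at $4\arcsin(D_r/4)-\varphi$.

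\end{document}
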